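# Prediction from right censored data when censoring ignores the covariates but depends on the lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a covariate vector in $\mathbb R^d$, let $Y$ be a bounded lifetime, and let $C$ be a continuously distributed censoring time. We assume that neither the distribution of $C$ nor the conditional copula of $Y$ and $C$ changes with $X$, and that complete follow-up has positive probability at every conditional rank of $Y$. Otherwise the copula is arbitrary and unknown.

We construct a regression estimate which is strongly $L_2$ consistent whenever $C$ is independent of $(X,Y)$. It remains so for every such copula if, at almost every observed censoring time $t$, the support of $\mathbf P\{Y>t|X\}$ is an interval containing zero. No smoothness and no density of $X$ are needed. For continuous conditional lifetime distributions and copulas with a positive continuous density, the support condition is also necessary for identifiability.

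Suppose in addition that $X$ has a density bounded away from zero on $[0,1]^d$, that the conditional survival function is Hölder continuous in $x$ with exponent at most one, and that the follow-up probability is bounded away from zero. Then a second estimate attains the minimax sup-norm rate of uncensored regression, uniformly in the copula. For additive noise with a density bounded above and below on an interval, it recovers the regression function up to a constant at this rate without the support condition.

*AMS classification:* Primary 62G08; secondary 62G20, 62N02.

*Key words and phrases:* dependent censoring, unknown copula, regression estimate, strong consistency, identifiability, minimax rate.

## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued random vector with distribution $\mu$, and let $Y\ge0$ be a bounded lifetime. The best predictor of $Y$ in mean square is $m(x)=\mathbf E\{Y|X=x\}$. The mean squared error of an estimate $m_n$ exceeds that of $m$ by the $L_2$ error $\int|m_n(x)-m(x)|^2\mu(dx)$. Since Stone (1977) it has been known that this error can be driven to zero without any smoothness of $m$ and without any condition on $\mu$.

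Under censoring by a time $C\geq 0$, one sees only $Z=\min\{Y,C\}$ and $\delta=I_{[Y\le C]}$. The data are independent copies $(X_1,Z_1,\delta_1),\dots,(X_n,Z_n,\delta_n)$ of $(X,Z,\delta)$. Kohler, Máthé and Pintér (2002) proved the strong consistency of five standard estimates, weighted by the Kaplan–Meier estimator, when $C$ is independent of $(X,Y)$.

That hypothesis has two parts: $C$ is independent of $X$, and $C$ is independent of $Y$ given $X$. One can dispense with the first part; see Beran (1981) and Chapter 26 of Györfi et al. (2002). The second part fails when patients leave a study because of unrecorded frailty, and without it the lifetime distribution is in general not identifiable (Tsiatis (1975)). In this article we keep the first part and replace the second by an arbitrary unknown copula, common to all covariate values.

Earlier work on dependent censoring restricts either the copula or the effect of the covariates. Zheng and Klein (1995) and Braekers and Veraverbeke (2005) take the copula as known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) identify a parametric copula with parametric or Cox margins. Hiabu, Lo and Wilke (2025) identify the parameter of an Archimedean copula from exclusion restrictions, and Tedesco (2026) identifies a whole Archimedean generator from one excluded covariate. Heckman and Honoré (1989) and Lee and Lewbel (2013) allow general dependence, in models of proportional hazards and accelerated failure time type.

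The closest work is that of Shih, Lo and Wilke (2026), whose model is the one used here. They point out that it is not identifiable in general, and they estimate ratios of partial covariate effects. We are not aware of a published consistent estimate of $m$ itself in this model.

We prove three results, under the assumptions (A1) and (A2) of Section 2.

1. One estimate is strongly consistent throughout the model of Kohler, Máthé and Pintér, and also under every copula when a support condition (B) holds. Condition (B) concerns only the distribution of the data. No smoothness is assumed, and the copula may be singular.
2. For continuous conditional lifetime distributions and copulas with a positive continuous density, $m$ is identifiable if and only if (B) holds.
3. Under (B), Hölder smoothness of order $\beta\le1$, and lower bounds on the design density and the follow-up probability, the minimax sup-norm rate is $(\log n/n)^{\beta/(2\beta+d)}$. This is the rate without censoring. For additive noise with a density bounded above and below on an interval, (B) is needed only to determine an additive constant.

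Some ingredients have precedents. Support conditions that reach an extreme prognosis appear in Heckman and Honoré (1989). Matching two distributions by ranks is the device of Athey and Imbens (2006). Recovering a censored location function up to a constant, by integrating across covariate values, goes back to Lewbel and Linton (2002).

Section 2 describes the model and Section 3 constructs the estimates. The theorems are stated in Section 4 and proved in Section 5. The appendix lists the inequalities we use.

## 2 The censoring model

Put $S(t|x)=\mathbf P\{Y>t|X=x\}$ and $Q(s|x)=\inf\{t\ge0:S(t|x)\le s\}$. Then
$$Q(s|x)>t\iff s<S(t|x),\qquad m(x)=\int_0^1Q(s|x)\,ds=\int_0^\infty S(t|x)\,dt.\tag{1}$$
On a possibly enlarged probability space, every pair $(X,Y)$ can be written as $Y=Q(V|X)$ with $V$ uniform and independent of $X$. The variable $V$ is the rank of a patient among those with the same covariates, small values meaning long life. We let censoring depend on this rank. Throughout we assume:

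**(A1)** $Y=Q(V|X)$, where $V$ is uniform on $(0,1)$ and $(V,C)$ is independent of $X$.

**(A2)** The distribution of $C$ has no atoms, and for some $T<\infty$ we have $Y\le T$ and $\mathbf P\{C>T|V\}>0$ a.s.

We choose $S$ with $S(T|x)=0$ for all $x$. Assumption (A1) does not restrict the distribution of $(X,Y)$. The model of Kohler, Máthé and Pintér (2002) is the special case in which $V$ and $C$ are independent.

The distribution of the data is described by $\mu$ and
$$H(t|x)=\mathbf P\{Z>t|X=x\},\qquad N(I|x)=\mathbf P\{Z\in I,\delta=0|X=x\}.$$
We write $H(t|A)$ and $N(I|A)$ when the condition is $X\in A$, and we put $\nu(I)=\mathbf P\{Z\in I,\delta=0\}$. The support condition, which is assumed only where stated, is:

**(B)** For $\nu$-almost every $t$, the support of the distribution of $H(t|X)$ is an interval containing $0$.

By (3) and (4) below, $H(t|X)$ may be replaced here by $S(t|X)$. Thus (B) says that, along with any prognosis, all worse prognoses occur in the population.

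## 3 Basic ideas

### 3.1 Quantiles as crossing times

Let $\gamma$ be the distribution of $C$, and put $G(t)=\mathbf P\{C>t\}$ and $\kappa_t(s)=\mathbf P\{V<s|C=t\}$. Define
$$J(s,t)=\mathbf P\{V<s,C>t\}=s-\int_0^t\kappa_r(s)\,\gamma(dr).\tag{2}$$
By (A1) and (1),
$$H(t|x)=J(S(t|x),t),\qquad N(dt|x)=\kappa_t(S(t|x))\,\gamma(dt).\tag{3}$$
The function $J$ is continuous. By (A2), for $0\le s<s'\le1$ and $t\le T$,
$$0<J(s',T)-J(s,T)\le J(s',t)-J(s,t)\le s'-s.\tag{4}$$
Hence $Q(s|x)$ is the first time at which the observable curve $H(\cdot|x)$ lies on or below the curve $J(s,\cdot)$. It remains to estimate the latter curve.

### 3.2 A comparison principle

The curve $J(s,\cdot)$ starts at the known value $s$ and decreases at the rate $\kappa_t(s)\gamma(dt)$. Whatever the copula, $\kappa_t$ is nondecreasing. So by (3), covariate values whose curve $H(\cdot|x)$ is above $J(s,\cdot)$ lose mass to censoring at least at this rate, and those below lose mass at most at this rate.

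We therefore start a curve at $s$ and lower it by the censoring seen at covariate values of about the same height. If the curve is too high, it falls at least as fast as $J(s,\cdot)$. If it is too low, it falls at most as fast. Errors are thus not amplified, and this replaces any smoothness of the copula. Condition (B) ensures that covariate values of the required height exist.

### 3.3 Definition of the estimates

For a set $A$ containing $n_A$ of the points $X_i$, put
$$H_n(t|A)=\frac1{n_A}\sum_{i:X_i\in A}I_{[Z_i>t]},\qquad N_n(I|A)=\frac1{n_A}\sum_{i:X_i\in A}I_{[Z_i\in I,\ \delta_i=0]},$$
with $0/0=0$.

**The rank estimate.** Choose $h_n>0$ and $k_n,K_n\in\mathbb N$, and partition $\mathbb R^d$ into cubes of side $h_n$. Call a cell $A$ *active* if $n_A\ge k_n$. For $x$ in an active cell $A$, set $H_n(\cdot|x)=H_n(\cdot|A)$ and $N_n(\cdot|x)=N_n(\cdot|A)$. For all other $x$, set both equal to zero.

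Let $t_j=j/K_n$ and $I_j=(t_{j-1},t_j]$. Let $v_{j,1}\le\dots\le v_{j,n}$ be the ordered values of $N_n(I_j|X_1),\dots,N_n(I_j|X_n)$, with $v_{j,0}=0$ and $v_{j,n+1}=\infty$. Put
$$r_j(y)=\#\{i:H_n(t_j|X_i)\le y\},\qquad \hat\lambda_j=\frac{N_n(I_j|\mathbb R^d)}{H_n(t_{j-1}|\mathbb R^d)},$$
$$\varphi_j(y)=\operatorname{median}\left\{v_{j,\,r_{j-1}(y)},\ \hat\lambda_jy,\ v_{j,\,r_j(y)+1}\right\}.\tag{5}$$
Here $\hat\lambda_jy$ is the grouped Kaplan–Meier decrement, which is appropriate under independence. Formula (5) moves it into the interval suggested by Section 3.2.

The first entry of (5) is at most the third. It is also at most $y$, because $N_n(I_j|x)\le H_n(t_{j-1}|x)$. Hence $0\le\varphi_j(y)\le y$ for $y\ge0$. Define $y_0(s)=s$, $y_j(s)=y_{j-1}(s)-\varphi_j(y_{j-1}(s))$ and
$$Q_{n,1}(s|x)=\min\{t_j:j\ge1,\ H_n(t_j|x)\le y_{j-1}(s)\},\qquad m_{n,1}(x)=\int_0^1Q_{n,1}(s|x)\,ds.\tag{6}$$

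**The tracking estimate.** For $X\in[0,1]^d$, partition $[0,1]^d$ into $M_n^d$ equal cubes, and put $H_n(\cdot|x)=H_n(\cdot|A)$ for $x\in A$. For $s\in\{0,1/n,\dots,1\}$ we build right continuous step functions $U_s$ and $w_s=\max\{s-U_s,0\}$, starting from $U_s(0)=0$.

At time $t>0$, consider the cells with $H_n(t-|A)>w_s(t-)$. If there are any, and if $w_s(t-)>0$, *select* the one with the smallest $H_n(t-|A)$, breaking ties by a fixed order. Call it $A_s(t)$. Increase $U_s$ by $1/n_{A_s(t)}$ if an observation in this cell is censored at $t$. In all other cases $U_s$ does not move. Define
$$Q_{n,2}(s|x)=\min\{t\ge0:H_n(t|x)\le w_s(t)\},$$
$$S_n(t|x)=\frac1n\sum_{i=0}^{n-1}I_{[Q_{n,2}(i/n|x)>t]},\qquad m_{n,2}(x)=\frac1n\sum_{i=0}^{n-1}Q_{n,2}(i/n|x).\tag{7}$$
Note that $Q_{n,2}(1|x)=0$. Neither estimate uses $T$, $G$ or the copula.

## 4 Main results

### 4.1 Strong consistency

**Theorem 1** *Suppose that*
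$$h_n\to0,\qquad K_n\to\infty,\qquad \frac{k_n}{nh_n^d}\to0,\qquad \frac{K_n^2\log n}{k_n}\to0.\tag{8}$$
*Let (A1) and (A2) hold, and assume that (B) holds or that $V$ and $C$ are independent. Then*
$$\int|m_{n,1}(x)-m(x)|^2\mu(dx)\to0\quad(n\to\infty)\quad a.s.$$

One possible choice is $h_n=n^{-1/(2d)}$, $k_n=\lceil n^{1/3}\rceil$ and $K_n=\lceil n^{1/7}\rceil$.

**Example.** Let $f$ be any measurable function. Condition (B) holds in the Cox model stopped at $T$,
$$S(t|x)=S_0(t)^{\exp f(x)}\quad(t<T),$$
if $0<S_0<1$ on $(0,T)$ and the support of $f(X)$ is an interval unbounded above. It also holds for $Y=f(X)W$ if $W>0$ is bounded, continuously distributed and independent of $X$, and $f(X)$ has support $[0,a]$. The estimate uses neither structure.

### 4.2 Necessity of the support condition

**Theorem 2** *Let (A1) and (A2) hold. Assume that $S(\cdot|x)$ is continuous for every $x$, and that $(V,G(C))$ has a positive continuous density on $(0,1)^2$. If (B) fails, there is a second distribution satisfying (A1) and (A2), with the same distributions of $(X,Z,\delta)$ and of $C$, whose regression function exceeds $m$ on a set of positive $\mu$-measure. No estimate is consistent for both distributions.*

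Since (B) depends only on the distribution of the data, Theorems 1 and 2 give the following criterion.

**Corollary 1** *Let (A1), (A2) and the continuity and density assumptions of Theorem 2 hold. Then the distribution of $(X,Z,\delta)$ determines $m$, among all distributions satisfying (A1) and (A2), if and only if (B) holds.*

### 4.3 Rate of convergence

Fix $\beta,c_0,\eta\in(0,1]$ and $L,T>0$. Let $\mathcal P$ be the class of distributions which satisfy (A1) and (A2) with this $T$, for which $X$ takes values in $[0,1]^d$ with a density at least $c_0$ there, and for which
$$\mathbf P\{C>T|V\}\ge\eta\ \text{ a.s.},\qquad |S(t|x)-S(t|x')|\le L\|x-x'\|_\infty^\beta\quad(t\ge0,\ x,x'\in[0,1]^d).$$
Set $M_n=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$ and $\epsilon_n=(\log n/n)^{\beta/(2\beta+d)}$.

**Theorem 3** *There are constants $c$ and $n_0$, depending only on $d,\beta,c_0,\eta,L,T$, such that for $n\ge n_0$ and every distribution in $\mathcal P$ the following holds with probability at least $1-n^{-2}$.*

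*(a) If (B) holds, then*
$$\sup_{t,x}|S_n(t|x)-S(t|x)|\le c\,\epsilon_n\qquad\text{and}\qquad\sup_x|m_{n,2}(x)-m(x)|\le c\,\epsilon_n.$$

*(b) Whether or not (B) holds, $S(t|x)>S(t'|x')+c\,\epsilon_n$ implies $S_n(t|x)>S_n(t'|x')$, simultaneously for all $t,t',x,x'$.*

The rate in (a) is minimax. Indeed, the distributions in $\mathcal P$ satisfying (B) include uncensored binary regression, with $C>T$ and $Y\in\{0,T\}$. There $\epsilon_n$ is the optimal sup-norm rate (Stone (1982)).

Within $\mathcal P$ the support of $S(t|X)$ is automatically an interval. So (B) only asks that $\min_xS(t|x)=0$ at the times when censoring is observed. This holds, for instance, if patients with the worst covariate value die within a guaranteed minimal follow-up period. With additive noise, only a constant is lost if this fails.

**Corollary 2** *Consider a distribution in $\mathcal P$ with $Y=m(X)+\xi$, where $\xi$ is independent of $X$. Assume that $|m(x)-m(x')|\le L'\|x-x'\|_\infty^\beta$, and that $\xi$ has a density which lies between $b_1>0$ and $b_2<\infty$ on an interval and vanishes elsewhere. Then, without (B), for $n\geq n_0$ and with probability at least $1-n^{-2}$,*
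$$\inf_{a\in\mathbb R}\ \sup_x|m_{n,2}(x)-m(x)-a|\le c'\epsilon_n,$$
*where $c'$ depends only on $L'$, $b_1$ and the parameters of $\mathcal P$.*

**Remark.** The constants depend on the joint distribution of $(V,C)$ only through $\eta$. The choice of $M_n$ requires knowledge of $\beta$, and smoothness $\beta>1$ is not treated here.

## 5 Proofs

Whenever (B) holds, we may assume the following stronger form:
$$\text{for }\gamma\text{-almost every }t,\text{ the support of }S(t|X)\text{ is an interval containing }0.\tag{9}$$
To see this, let $E_0=\{t\le T:\int\kappa_t(S(t|x))\mu(dx)=0\}$. By (3), $\delta=1$ a.s. on $\{C\in E_0\}$. Adding $T+1$ to $C$ on this event therefore leaves the data unchanged, and it preserves (A1), (A2) and membership in $\mathcal P$. Afterwards $\gamma$ and $\nu$ have the same null sets in $[0,T]$, while $S(t|X)=0$ for $t>T$.

Our first lemma concerns the cell frequencies used by the rank estimate. Put $e_n=\sqrt{2\log n/k_n}$ and
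$$\rho_n=\sum_A\Big|\frac{n_A}n-\mu(A)\Big|,\qquad E_j=\int|N_n(I_j|x)-N(I_j|x)|\,\mu(dx).$$

**Lemma 1** *Under (8), the following holds with probability one. For all large $n$, for every active cell $A$ and for $A=\mathbb R^d$,*
$$\sup_t|H_n(t|A)-H(t|A)|\le e_n,\qquad\sup_t|N_n([0,t]|A)-N([0,t]|A)|\le e_n.\tag{10}$$
*Moreover,*
$$\rho_n\to0,\qquad\sup_t\int|H_n(t|x)-H(t|x)|\,\mu(dx)\to0,\qquad\sum_jE_j\to0.\tag{11}$$

**Proof.** Condition on the cells containing $X_1,\dots,X_n$. By Lemma 4 of the appendix, (10) fails with probability at most $4(n+1)n^{-4}$ for large $n$. This is summable.

Fix a ball $B$. The number $l_n$ of cells meeting $B$ is $O(h_n^{-d})=o(n/k_n)$. Since $\mathbf E\rho_n\le\sqrt{l_n/n}+2\mu(B^c)$ and $B$ is arbitrary, $\mathbf E\rho_n\to0$. Changing one observation changes $\rho_n$ by at most $2/n$, so Lemma 5 gives $\rho_n\to0$ a.s. The inactive cells have total measure at most $l_nk_n/n+\rho_n+\mu(B^c)$, so their measure tends to zero as well.

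Let $\Pi_n$ denote averaging over cells with respect to $\mu$. These operators are contractions of $L_1(\mu)$, and $\Pi_nf\to f$ for bounded uniformly continuous $f$. Hence $\Pi_nf\to f$ in $L_1(\mu)$, uniformly on totally bounded sets. The family $\{H(t|\cdot):t\geq0\}$ is totally bounded, because the distance between two of its members is $|\mathbf P\{Z>t\}-\mathbf P\{Z>t'\}|$. Together with (10), this gives the second limit.

For the third limit put $f_t=\kappa_t(S(t|\cdot))$. By (3) and (10),
$$\sum_jE_j\le\int\|\Pi_nf_t-f_t\|_{L_1(\mu)}\,\gamma(dt)+2e_n(TK_n+1)+\mu(\text{inactive cells}).$$
The right-hand side tends to zero by dominated convergence and (8). $\square$

### 5.1 Proof of Theorem 1

We may take $T=\operatorname{ess\,sup}Y$. Fix a realization for which Lemma 1 holds and all $Z_i\le T$. The rest of the proof is deterministic. For fixed $s\in(0,1)$ write $y_j=y_j(s)$ and
$$D_j=y_j-J(s,t_j),\qquad R_j=\{x:Q_{n,1}(s|x)>t_j\}.$$
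Then $D_0=0$, the sets $R_j$ decrease, and $R_j$ is empty if $j\geq1$ and $t_j\ge T$. Since $\gamma$ has no atoms, $\max_j\gamma(I_j)\to0$.

**Lemma 2** *Under the assumptions of Theorem 1, let $t^*<T$ and $\alpha>0$.*

*(a) If $\mu\{x:S(t^*|x)>s\}>0$, then $\limsup_n\max\{D_j:t_j\le t^*\}\le0$.*

*(b) $\liminf_n\min\{D_j:t_j\le t^*,\ \mu(R_j)\ge\alpha\}\ge0$.*

**Proof.** There are four steps.

*In the first step we treat independent $V$ and $C$.* Here $J(s,t)=sG(t)$. With $\lambda_j=\gamma(I_j)/G(t_{j-1})$, formula (3) gives
$$\lambda_jH(t_j|x)\le N(I_j|x)\le\lambda_jH(t_{j-1}|x).$$
These inequalities survive averaging over $x$. By (10), they hold up to an error $3e_n$ for the empirical quantities of each active cell and of $\mathbb R^d$. They hold trivially for the zeros assigned to inactive cells.

Consequently the first entry of (5) is at most $\lambda_jy+3e_n$, and the third is at least $\lambda_jy-3e_n$. For $0\le y\le1$ it follows that
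$$|\varphi_j(y)-\lambda_jy|\le|\hat\lambda_j-\lambda_j|+3e_n.$$
Summing the inequalities for $\mathbb R^d$ gives
$$\sum_{j\ge1:\,t_j\le t^*}|\hat\lambda_j-\lambda_j|\le\frac{3e_nTK_n+\max_j\gamma(I_j)/G(T)}{H_n(t^*|\mathbb R^d)}\to0.$$
Since $J(s,t_j)=(1-\lambda_j)J(s,t_{j-1})$, we obtain $\max_{t_j\le t^*}|D_j|\to0$. This proves both assertions in the independent case. From now on we assume (9).

*In the second step we bound the order statistics.* Let $q>0$ and $\rho_n\le q$. For $0\le r\le n$ we claim:
$$\mu\{x:N(I_j|x)\ge a\}\ge p\ \text{ and }\ r/n\ge1-p+3q\quad\Longrightarrow\quad v_{j,r}\ge a-E_j/q,\tag{12}$$
$$\mu\{x:N(I_j|x)\le a\}\ge p\ \text{ and }\ r/n\le p-3q\quad\Longrightarrow\quad v_{j,r+1}\le a+E_j/q.\tag{13}$$
In the situation of (12), Markov's inequality shows that $\{x:N_n(I_j|x)<a-E_j/q\}$ has measure at most $1-p+q$. This set is a union of cells, so it contains at most $n(1-p+2q)<r$ sample points. In the situation of (13), the set $\{x:N_n(I_j|x)\le a+E_j/q\}$ likewise contains at least $n(p-2q)>r$ sample points.

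Put $a_j=J(s,t_{j-1})-J(s,t_j)\le\gamma(I_j)$, so that $D_j-D_{j-1}=a_j-\varphi_j(y_{j-1})$. By (2) and (3),
$$S(t_j|x)>s\ \Rightarrow\ N(I_j|x)\ge a_j,\qquad S(t_{j-1}|x)\le s\ \Rightarrow\ N(I_j|x)\le a_j.\tag{14}$$
Let $F_u(t)=\mu\{x:S(t|x)\le u\}$. This function is monotone in $t$, and hence continuous at $\gamma$-almost every $t$.

*In the third step we prove (a).* Fix $\epsilon,q>0$. Call $j$ good if $F_{s+\epsilon}(t_{j-1})-F_s(t_j)\ge4q$, and bad otherwise.

Suppose that $D_{j-1}\ge2\epsilon$. By (4), $S(t_{j-1}|x)\le s+\epsilon$ implies $H(t_{j-1}|x)\le y_{j-1}-\epsilon$. So by (11), uniformly in such $j$,
$$r_{j-1}(y_{j-1})/n\ge F_{s+\epsilon}(t_{j-1})-o(1).$$
If $j$ is good and $n$ is large, (12) and (14) apply with $p=1-F_s(t_j)$ and give $D_j\le D_{j-1}+E_j/q$. For every $j$ we have $D_j\le D_{j-1}+\gamma(I_j)$. Summing from the last index at which $D$ was below $2\epsilon$, we get
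$$\max_{t_j\le t^*}D_j\le2\epsilon+\max_j\gamma(I_j)+\frac1q\sum_jE_j+\sum_{j\text{ bad},\ t_j\le t^*}\gamma(I_j).$$

The upper limit of the last sum is at most
$$\gamma\{t\le t^*:F_{s+\epsilon}(t)-F_s(t)\le4q\}.$$
For $t\le t^*$ the support of $S(t|X)$ reaches beyond $s$. By (9), $F_{s+\epsilon}(t)>F_s(t)$ for $\gamma$-almost all such $t$. Now let $n\to\infty$, then $q\to0$, and then $\epsilon\to0$.

*In the fourth step we prove (b).* Fix $\epsilon\in(0,s)$ and $0<q\le\alpha/4$. We consider only the indices with $t_j\le t^*$ and $\mu(R_j)\ge\alpha$, which form an initial segment. For those with $j\geq1$, (6) gives $r_j(y_{j-1})/n\le1-\alpha+\rho_n$. For large $n$, (13) with $a=\gamma(I_j)$ and $p=1$ then yields
$$D_j\ge D_{j-1}-\gamma(I_j)-E_j/q.$$

Now call $j$ good if $F_s(t_{j-1})-\min\{F_{s-\epsilon}(t_j),1-\alpha\}\ge4q$. Suppose that $D_{j-1}\le-2\epsilon$. Then $S(t_j|x)>s-\epsilon$ implies $H(t_j|x)\ge y_{j-1}+\epsilon-\gamma(I_j)$. So by (11), uniformly in such $j$,
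$$r_j(y_{j-1})/n\le\min\{F_{s-\epsilon}(t_j),1-\alpha\}+o(1).$$
For good $j$ and large $n$, (13) and (14) with $p=F_s(t_{j-1})$ give $D_j\ge D_{j-1}-E_j/q$. Hence $-D_j$ obeys the bound obtained for $D_j$ in the third step, with the new meaning of "bad".

It remains to note that $F_s(t)>\min\{F_{s-\epsilon}(t),1-\alpha\}$ for $\gamma$-almost every $t$. This is obvious if $F_s(t)=1$, and it follows from (9) otherwise. The same passage to the limit proves (b). $\square$

**Proof of Theorem 1.** Fix $s\in(0,1)$ and $t>0$. We first show that
$$\mu\{x:S(t|x)>s,\ Q_{n,1}(s|x)\le t\}\to0.\tag{15}$$
We may assume $\mu\{x:S(t|x)>s\}>0$, so that $t<T$. Take $s'\in(s,1)$ and put $\theta=J(s',T)-J(s,T)>0$. If $S(t|x)\ge s'$, then $H(r|x)\ge J(s,r)+\theta$ for all $r\le t$.

Choose $0=z_0<\dots<z_p=t$ with $\gamma((z_{l-1},z_l])\le\theta/4$ for each $l$. Outside a set of $x$ of measure $o(1)$, we have $|H_n(z_l|x)-H(z_l|x)|\le\theta/4$ for all $l$. For such $x$ with $S(t|x)\ge s'$, and for $t_j\in(z_{l-1},z_l]$,
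$$H_n(t_j|x)\ge H_n(z_l|x)\ge J(s,t_{j-1})+\theta/2-\gamma(I_j).$$
By Lemma 2(a), this exceeds $y_{j-1}$ for large $n$, uniformly in $j$. Thus $Q_{n,1}(s|x)>t$. Letting $s'\downarrow s$ proves (15).

Next we show that
$$\mu\{x:S(t-|x)<s,\ Q_{n,1}(s|x)>t\}\to0.\tag{16}$$
Otherwise there are $r\in(0,t)$, $s'<s$ and $\alpha>0$ such that, along a subsequence, the set
$$B_n=\{x:S(r|x)\le s',\ Q_{n,1}(s|x)>t\}$$
has measure at least $\alpha$. Let $j$ be the first index with $t_j\ge r$. For large $n$ we have $B_n\subseteq R_j$, and in particular $r<T$. Lemma 2(b), with $t^*\in(r,T)$, gives on $B_n$
$$H_n(r|x)\ge H_n(t_j|x)>y_{j-1}\ge y_j\ge J(s,r)-o(1).$$
But $H(r|x)\le J(s',r)<J(s,r)$ on $B_n$. This contradicts (11).

For each $x$, the set $\{(s,t):S(t|x)\le s\le S(t-|x)\}$ is Lebesgue null. So (1), (15), (16) and dominated convergence give
$$\int|m_{n,1}-m|\,d\mu\le\int_0^1\!\!\int_0^{T+1}\mu\{x:I_{[Q_{n,1}(s|x)>t]}\ne I_{[S(t|x)>s]}\}\,dt\,ds\to0.$$
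Both $m_{n,1}$ and $m$ take values in $[0,T+1]$, so the $L_2$ error tends to zero too. $\square$

### 5.2 Proof of Theorem 2

The idea is to change the censoring rate at heights which no covariate value occupies.

*In the first step we locate a gap.* Since $\nu\ll\gamma$, the support of $S(t|X)$ fails to be an interval containing $0$ on a set of positive $\gamma$-measure. Hence there are rationals $0<a<b<1$ and a Borel set $E$ with $\gamma(E)>0$ such that
$$\mu\{x:a\le S(t|x)\le b\}=0,\qquad\mu\{x:S(t|x)>b\}>0\qquad(t\in E).\tag{17}$$
After shrinking $E$, we have $E\subseteq[\tau_1,\tau_2]$ with $G(\tau_1)<1$ and $\tau_2\in E$. In particular $\tau_2<T$.

For $t\le T$ define $\psi_t$ on $[0,G(t)]$ by $\psi_t(J(s,t))=\kappa_t(s)$. The copula density is bounded above and away from zero on compact subsets of $(0,1)^2$. So there is $\Lambda<\infty$ such that, for $\gamma$-almost every $t\in[\tau_1,T]$, the function $\psi_t$ is strictly increasing and $(\Lambda/2)$-Lipschitz on the band $[J(a,t),J(b,t)]$.

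For $t\in E$ and $y$ in this band, put
$$\psi_t^*(y)=\min\{2\psi_t(y)-\kappa_t(a),\ \kappa_t(b)\}.$$
Elsewhere put $\psi_t^*=\psi_t$. Apart from a $\gamma$-null set of times, $\psi_t^*$ is continuous and nondecreasing, and it is $\Lambda$-Lipschitz on the band for $t\ge\tau_1$. It agrees with $\psi_t$ at the ends of the band, and for $t\in E$ it is strictly larger in the interior.

*In the second step we construct a new copula.* Put $J^*(s,t)=J(s,t)$ if $t\le\tau_1$, or if $s\notin[a,b]$ and $t\le T$. For $s\in[a,b]$ and $t\in[\tau_1,T]$, let $J^*$ solve
$$J^*(s,t)=J(s,\tau_1)-\int_{\tau_1}^t\psi_r^*(J^*(s,r))\,\gamma(dr).$$
To solve this equation, continue $\psi^*_r$ by constants outside the band and use Picard iteration. The solution is unique. It stays in the band, because the two boundary curves are solutions.

The difference of two solutions equals its initial value times $\exp(-\int_{\tau_1}^t\ell\,d\gamma)$, where $0\le\ell\le\Lambda$ is a difference quotient of $\psi^*$. Hence, for all $s<s'$, the difference $J^*(s',t)-J^*(s,t)$ is nonincreasing in $t$ and at least $e^{-\Lambda}(J(s',T)-J(s,T))$.

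Put $J^*(s,t)=J^*(s,T)G(t)/G(T)$ for $t>T$. Then $J^*(s,t)=\mathbf P\{V^*<s,C^*>t\}$ for a pair $(V^*,C^*)$, which we take independent of $X$. Here $V^*$ is uniform, $C^*$ has distribution $\gamma$, and $\mathbf P\{C^*>T|V^*\}>0$ a.s. Moreover,
$$\mathbf P\{V^*<s|C^*=t\}=\psi_t^*(J^*(s,t))\qquad(t\le T).$$

For $s\in(a,b)$ and $\tau_1\le t\le T$, variation of constants gives
$$J(s,t)-J^*(s,t)\ge e^{-\Lambda}\int_{\tau_1}^t(\psi_r^*-\psi_r)(J(s,r))\,\gamma(dr).\tag{18}$$
The right-hand side is nonnegative, and it is positive for $t\ge\tau_2$.

*In the third step we construct new lifetimes.* Define $S^*$ by $J^*(S^*(t|x),t)=H(t|x)$ for $t\le T$, and by $S^*=0$ afterwards. It is continuous in $t$. By (3), (17) and Fubini's theorem, for $\mu$-almost every $x$,
$$N(dt|x)=\psi_t^*(H(t|x))\,\gamma(dt)\quad\text{on }[0,T].\tag{19}$$
On the exceptional null set we redefine $S^*=S$.

We check that $S^*(\cdot|x)$ is nonincreasing when (19) holds. If not, continuity gives $s$ and $t'<t''$ with $S^*(t'|x)=s$ and $S^*(t|x)>s$ on $(t',t'']$. On this interval $H(t|x)>J^*(s,t)$, so (19) yields
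$$H(t'|x)-H(t''|x)\ge N((t',t'']|x)\ge J^*(s,t')-J^*(s,t'').$$
This means $H(t''|x)\le J^*(s,t'')$, a contradiction.

Let $Q^*$ be the quantile function belonging to $S^*$, and put $Y^*=Q^*(V^*|X)$. Then $(X,Y^*,C^*)$ satisfies (A1) and (A2). By (3) and (19), it has the same $H$ and $N$ as $(X,Y,C)$, and hence the same distribution of the data.

By (18), $S^*\ge S$. If $S(\tau_2|x)>b$, then by continuity $S(t|x)\in(a,b)$ on an open interval of times in $(\tau_2,T)$. For almost every such $x$, (18) gives $S^*(t|x)>S(t|x)$ on that interval. These $x$ have positive measure by (17), and (1) completes the proof. $\square$

### 5.3 Proof of Theorem 3

Throughout this subsection the lower bound in (4) is at least $\eta(s'-s)$.

We begin by constructing an event $\Omega_n$ of probability at least $1-n^{-2}$. Put $k=c_0nM_n^{-d}/2$ and $\epsilon=c_1\epsilon_n$, where $c_1\ge L$ is a large constant. Then $k\epsilon^2$ is at least a fixed multiple of $c_1^2\log n$. For large $n$ we also have $\max\{LM_n^{-\beta},1/k,1/n\}\le\epsilon\le1$.

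By Lemma 4, all cells satisfy $n_A\ge k$, except with probability $M_n^de^{-k/4}$. Condition on cell memberships with this property. By Lemma 4 again, except with probability $2M_n^de^{-2k\epsilon^2}$, we have for all $t$ and $A$
$$|H_n(t|A)-H(t|A)|\le\epsilon,\quad\text{and hence}\quad|H_n(t|A)-H(t|x)|\le2\epsilon\ \text{ for }x\text{ in the closure of }A.\tag{20}$$

In the filtration generated by the observations up to time $t$, the process $N_n([0,t]|A)$ has the continuous compensator
$$\int_0^t\frac{H_n(r-|A)}{H(r-|A)}\,N(dr|A).$$
This is the usual formula in terms of the cause-specific hazard, and it needs no independence of $Y$ and $C$ (Andersen et al. (1993), Chapter II). The selection $A_s(\cdot)$ is predictable. So $U_s$ has the compensator $\Gamma_s$ given by
$$\Gamma_s(dr)=\frac{H_n(r-|A_s(r))}{H(r-|A_s(r))}\,N(dr|A_s(r)),\tag{21}$$
read as zero when no cell is selected.

Censoring times are a.s. distinct. Therefore the martingale $U_s-\Gamma_s$ has jumps at most $1/k$ and predictable variation at most $\Gamma_s/k$. Stop it when $\Gamma_s$ reaches $4$. By Lemma 6, the stopped martingale stays in $[-\epsilon,\epsilon]$ except with probability $2e^{-k\epsilon^2/10}$. In that case it is never stopped, because $U_s\le2$. Also, $w_s-(s-U_s)$ lies in $[0,1/k]$. Thus
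$$|w_s(t)-w_s(t')+\Gamma_s(t)-\Gamma_s(t')|\le3\epsilon\quad\text{for all }t,t'.\tag{22}$$

Let $\Omega_n$ be the event that all $n_A\ge k$, that (20) holds, and that (22) holds for all $n+1$ values of $s$. For large $c_1$ and $n$, it has probability at least $1-n^{-2}$. The rest of the argument is deterministic. Put $\Delta=40\epsilon/\eta^3$.

**Lemma 3** *On $\Omega_n$, let $s\in\{0,1/n,\dots,1\}$, $u\in[0,1]$ and $\sigma\in[0,T]$ satisfy*
$$|w_s(\sigma)-J(u,\sigma)|\le3\epsilon\qquad\text{and}\qquad\min_xQ_{n,2}(s|x)\ge\sigma.$$
*Fix $x$ and put $\tau=Q_{n,2}(s|x)$.*

*(a) We have $w_s(\tau)\le J(u,\tau)+7\epsilon/\eta$. Moreover, $S(t|x)>u+\Delta$ implies $\tau>t$.*

*(b) Assume also that $\min_{x'}S(r|x')\le u+3\epsilon/\eta$ for $\gamma$-almost every $r>\sigma$. Then $S(t|x)<u-\Delta$ implies $\tau\le t$.*

**Proof.** We drop the index $s$. In (21) we may ignore the countably many jump times of $w$, $H_n(\cdot|A)$ and $H(\cdot|A)$. Note that $\sigma\le\tau\le T$.

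(a) Put $D(r)=w(r)-J(u,r)$ and $r_0=\sup\{r\in[\sigma,\tau]:D(r)\le3\epsilon\}$. Since $D$ jumps only downwards, $D(r_0)\le3\epsilon$.

For $r\in(r_0,\tau)$ we have $w(r)>0$, and the cell of $x$ lies above $w(r)$. So some cell $A$ is selected. By (20), every $x'\in A$ satisfies $H(r|x')>J(u,r)\ge\eta u$, and hence $S(r|x')>u$. For $u>0$, (3) and (21) now give
$$\Gamma(dr)\ge\Big(1-\frac\epsilon{\eta u}\Big)\kappa_r(u)\,\gamma(dr).$$
Since $\int\kappa_r(u)\gamma(dr)=u$, it follows that
$$\Gamma(\tau)-\Gamma(r_0)\ge J(u,r_0)-J(u,\tau)-\epsilon/\eta.$$
This inequality is trivial for $u=0$. By (22), $D(\tau)\le6\epsilon+\epsilon/\eta\le7\epsilon/\eta$.

Consequently $H(\tau|x)\le w(\tau)+2\epsilon\le J(u,\tau)+9\epsilon/\eta$. Therefore $S(t|x)\le u+9\epsilon/\eta^2\le u+\Delta$ for all $t\ge\tau$.

(b) We may assume $u>\Delta$ and $t\le T$. Suppose first that $t<\sigma$. For $t\le r<\sigma$ we have $H_n(r|x)>w(r)\ge w(\sigma)$, and so
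$$J(S(t|x),r)\ge H(r|x)\ge J(u,\sigma)-5\epsilon.$$
Letting $r\uparrow\sigma$ gives $S(t|x)\ge u-5\epsilon/\eta$, so the premise of (b) fails. It remains to treat $t\in[\sigma,T]$.

Put $u'=\min\{1,u+7\epsilon/\eta^2\}$ and $D'(r)=w(r)-J(u',r)$. Then $D'(\sigma)\ge-10\epsilon/\eta^2$. We claim that
$$D'>-19\epsilon/\eta^2\quad\text{on }[\sigma,T].\tag{23}$$
Otherwise let $r_1$ be the first time at which (23) fails, and let $r_0=\sup\{r\in[\sigma,r_1]:D'(r)\ge-10\epsilon/\eta^2\}$. Jumps are at most $\epsilon$, so $D'(r_0)\ge-10\epsilon/\eta^2-\epsilon$.

Consider a time $r\in(r_0,r_1)$ at which a cell $A$ is selected. Outside a $\gamma$-null set of such times, there is $x_0$ with $S(r|x_0)\le u+3\epsilon/\eta$. There are two cases.

- If $H_n(r|x_0)>w(r)$, then $H_n(r|A)\le H_n(r|x_0)$ by the selection rule. By (20), $H(r|x')\le J(u,r)+7\epsilon/\eta$ for all $x'\in A$.
- If $H_n(r|x_0)\le w(r)$, join the cell of $x_0$ to $A$ by a chain of adjacent cells. By (20), the values of $H_n(r|\cdot)$ on adjacent cells differ by at most $4\epsilon$. So some cell has its value in $(w(r),w(r)+4\epsilon]$, and then so has $A$. Thus $H(r|x')\le w(r)+6\epsilon<J(u',r)$ for all $x'\in A$.

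In both cases $S(r|x')\le u'$ on $A$. Furthermore, $u'>\Delta$ gives
$$H(r|A)\ge w(r)-\epsilon\ge\eta u'-20\epsilon/\eta^2\ge\eta u'/2.$$
Hence on $(r_0,r_1)$
$$\Gamma(dr)\le\Big(1+\frac{2\epsilon}{\eta u'}\Big)\kappa_r(u')\,\gamma(dr).$$
By (22), $D'(r_1)\ge D'(r_0)-3\epsilon-2\epsilon/\eta\ge-16\epsilon/\eta^2$. This contradiction proves (23).

If now $S(t|x)<u-\Delta$, then
$$H_n(t|x)\le J(u,t)-40\epsilon/\eta^2+2\epsilon<w(t),$$
so $\tau\le t$. $\square$

**Proof of Theorem 3.** We work on $\Omega_n$.

(a) By (9) and continuity in $x$, we have $\min_xS(t|x)=0$ for $\gamma$-almost every $t$. So both parts of Lemma 3 apply with $\sigma=0$ and $u=s$. The sum defining $S_n(t|x)$ therefore counts every $i$ with $i/n<S(t|x)-\Delta$, and no $i$ with $i/n>S(t|x)+\Delta$. Thus $|S_n-S|\le\Delta+1/n$. Integration over $[0,T]$ gives $|m_{n,2}-m|\le T(\Delta+1/n)$.

(b) For $1\le i\le n$ let $\sigma_i=\min_xQ_{n,2}(i/n|x)$. Before $\sigma_i$ all cells lie above $w_{i/n}$. So, as long as the two curves $w_{i/n}$ and $w_{(i-1)/n}$ are positive, both select the lowest of all cells. Induction over the censoring times gives
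$$w_{(i-1)/n}=\max\{w_{i/n}-1/n,\,0\}\quad\text{on }[0,\sigma_i].$$
Also $w_{i/n}(\sigma_i)\le G(\sigma_i)+\epsilon$. This is trivial if $\sigma_i=0$, and otherwise it follows from (20) and $H\le G$ just before $\sigma_i$.

Define $u_i\in[0,1]$ by
$$J(u_i,\sigma_i)=\min\{w_{i/n}(\sigma_i),\,G(\sigma_i)\}.$$
A point $x$ with $Q_{n,2}(i/n|x)=\sigma_i$ satisfies $H(\sigma_i|x)\le J(u_i,\sigma_i)+3\epsilon$. Hence $S(r|x)\le u_i+3\epsilon/\eta$ for all $r\ge\sigma_i$. So Lemma 3 applies with $(u,\sigma)=(u_i,\sigma_i)$, both for $s=(i-1)/n$ and for $s=i/n$. For these two values of $s$, and for all $t$ and $x$,
$$S(t|x)>u_i+\Delta\ \Longrightarrow\ Q_{n,2}(s|x)>t\ \Longrightarrow\ S(t|x)\ge u_i-\Delta.\tag{24}$$

Now let $S(t|x)>S(t'|x')+2\Delta$. By (24), $Q_{n,2}((i-1)/n|x')>t'$ implies $Q_{n,2}(i/n|x)>t$, which forces $i<n$. In addition $Q_{n,2}(0|x)>t$, because $H_n(t|x)\ge2\eta\Delta-2\epsilon>0$. So the sum defining $S_n(t|x)$ has at least one more nonzero term than the sum defining $S_n(t'|x')$. $\square$

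**Proof of Corollary 2.** We work on $\Omega_n$ and keep the levels $u_i$. Here $Q(u|x)=m(x)+g(u)$ for $0<u<1$, where $g$ is strictly decreasing and $(1/b_1)$-Lipschitz on $[0,1]$.

Apply Lemma 3(a) with $\sigma=0$ and $u=s=i/n$, at a point $x$ where $\sigma_i$ is attained. This gives $u_i\le i/n+\Delta$. If $i/n<1-2\Delta$, then $u_i+\Delta<1$, and (24) yields
$$Q_{n,2}((i-1)/n|x)\ge m(x)+g(u_i+\Delta).$$
If $u_i>\Delta$, then (24) also bounds the left-hand side from above by $m(x)+g(u_i-\Delta)$. If $u_i\le\Delta$, we bound it by the largest observation in the cell of $x$, which is at most $m(x)+g(0)+L'M_n^{-\beta}$. In either case,
$$|Q_{n,2}((i-1)/n|x)-m(x)-g(u_i)|\le\Delta/b_1+L'M_n^{-\beta}.$$
There are at most $2n\Delta+1$ other indices $i$, and for them $|Q_{n,2}((i-1)/n|x)-m(x)|\le T$. The levels $u_i$ do not depend on $x$, so averaging over $i$ proves the assertion. $\square$

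## A Some exponential inequalities

**Lemma 4** *(Massart (1990); Chernoff's bound) Let $F_k$ be the empirical distribution function of $k$ independent variables with distribution function $F$. Then, for $\epsilon>0$,*
$$\mathbf P\{\sup_t|F_k(t)-F(t)|>\epsilon\}\le2e^{-2k\epsilon^2}.$$
*A binomial variable $B$ with mean $a$ satisfies $\mathbf P\{B<a/2\}\le e^{-a/8}$.*

**Lemma 5** *(McDiarmid (1989)) Let $W$ be a function of $n$ independent variables which changes by at most $b$ when one of them is changed. Then, for $\epsilon>0$,*
$$\mathbf P\{W-\mathbf EW\ge\epsilon\}\le\exp\left(-\frac{2\epsilon^2}{nb^2}\right).$$

**Lemma 6** *(see van de Geer (1995), Lemma 2.1) Let $W$ be a locally square integrable martingale with $W(0)=0$, whose jumps are at most $b$ in absolute value. Then, for $\epsilon,v>0$,*
$$\mathbf P\{|W(t)|\ge\epsilon\text{ and }\langle W\rangle(t)\le v\text{ for some }t\}\le2\exp\left(-\frac{\epsilon^2}{2(v+b\epsilon)}\right).$$
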